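# On the Limits of Richardson Extrapolation beyond Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** For ridge regression, each step of Richardson extrapolation removes one more order of bias, so that enough steps give optimal rates for arbitrarily smooth targets. We show that, among generalized linear models, this property is specific to least squares. For logistic, Poisson and all other non-Gaussian models, we consider two hyperparameters. (1) For the number of iterations of gradient descent, no combination of iterates with moderate weights has a better worst-case exponent than plain $\ell_2$-regularization. (2) For the regularization parameter, one Richardson step doubles the attainable order, and this is the best possible. The second lower bound holds for any combination of $n^{o(1)}$ estimators computed from $n$ observations, even if the weights and regularization parameters are chosen with knowledge of the data and of the target. It also holds for any number of estimators with weights of total size $\exp(n^{o(1)})$, and when predicted probabilities are combined instead of parameters. Its proof continues the regularization path to complex values of the parameter.

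## 1 Introduction

Regularized estimators trade variance for bias. Many of them *saturate*: beyond some level of smoothness of the target, their convergence rate stops improving. Richardson extrapolation is an appealing remedy because it only uses the outputs of an existing solver. From estimators $w_\lambda$ with a bias of order $\lambda$, it forms $2w_\lambda-w_{2\lambda}$ or, with $m$ steps,
$$\sum_{j=1}^{m+1}(-1)^{j-1}\binom{m+1}{j}w_{j\lambda}.$$

Bach (2020) studied this technique for two hyperparameters, the number of iterations and the regularization parameter. He identified tail-averaging of gradient descent as an extrapolation, and showed that each Richardson step postpones the saturation of ridge regression by one order. Related results exist for linear inverse problems (Groetsch and King, 1979; Hämarik et al., 2007). The same formulas make sense for any smooth loss, and in fixed dimension they still cancel any number of terms as $\lambda\to0$. In this paper we ask how much of the statistical gain remains.

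We work with well-specified generalized linear models. Let $P_0$ be a probability measure on $\mathbb R$, not a point mass, such that $\psi(u)=\log\int e^{yu}dP_0(y)$ is finite for all $u$. The function $\psi$ is quadratic exactly when $P_0$ is Gaussian. We observe $n$ independent copies of $(\varphi,y)$, where $\varphi$ lies in the unit ball of $\ell^2$. Given $\varphi$, the response $y$ has density $e^{yu-\psi(u)}$ with respect to $P_0$, with $u=\varphi^\top w_*$. We write
$$L(w)=\mathbb E[\psi(\varphi^\top w)-y\varphi^\top w],\qquad \mathcal E(w)=L(w)-L(w_*),\qquad H=L''(w_*),$$
and $\hat L$ for the empirical version of $L$.

For $\beta>1/2$, $s>1/2$ and $D>0$, the class $\mathcal P(\beta,s,D)$ consists of the distributions with $\|w_*\|\le D$ that satisfy the usual capacity and source conditions:
$$\operatorname{tr}H(H+\lambda I)^{-1}\le D\lambda^{-1/(2\beta)}\ \text{ for all }\lambda>0,\qquad w_*=H^{s-1/2}v\ \text{ with }\|v\|\le D.$$
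Balancing a squared bias $\lambda^{2s}$ against a variance $\lambda^{-1/(2\beta)}/n$ gives the rate
$$r_n(s)=n^{-4\beta s/(4\beta s+1)}.$$

For least squares, $r_n(s)$ is optimal and is attained by early-stopped gradient descent (Blanchard and Mücke, 2018). Ridge regression saturates at $r_n(1)$ (Li et al., 2023), and $m$ Richardson steps give $r_n(\min\{s,m+1\})$ (Bach, 2020, for a fixed design).

For self-concordant losses such as the logistic loss, Marteau-Ferey et al. (2019) obtain $r_n(\min\{s,1\})$ with $\ell_2$-regularization. Beugnot et al. (2021) state higher rates for iterated Tikhonov regularization. That method re-centers the penalty between fits, so it is not an extrapolation, and we do not use their result.

For every non-quadratic $\psi$, we obtain the following.

- **Number of iterations** (Section 2). Extrapolated gradient descent cannot improve on $r_n(1)$, however large $s$ is. This covers tail-averaging and Richardson extrapolation of any fixed order.
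- **Regularization parameter** (Section 3). One Richardson step attains $r_n(\min\{s,2\})$. No combination of $n^{o(1)}$ regularized estimators improves the exponent of $r_n(2)$.

The lower bounds hold simultaneously for all choices of weights, so they also apply to adaptive schemes. Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\psi,\beta,s,D$, and on the function $g$ in Prop. 3.

## 2 Extrapolating the Iterates of Gradient Descent

Consider $w_0=0$ and $w_k=w_{k-1}-\gamma_k\hat L'(w_{k-1})$. For least squares, this method is never worse than ridge regression by more than a constant factor, under suitable design assumptions (Wu et al., 2025). Uniform averaging makes it saturate, and tail-averaging repairs this (Mücke et al., 2019). For other losses there is a saturation that extrapolation cannot repair (see proof in Appendix B).

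**Proposition 1.** *Assume that $\psi$ is not quadratic. There is a constant $C$ such that, for all $W\ge2$ and all integers $n_0\ge W^C$, some distribution in $\mathcal P(\beta,s,D)$ has the following property. For each $n\in[n_0,2n_0]$, with probability at least $1-n^{-1/C}$,*
$$\mathcal E\Big(\sum_k\alpha_kw_k\Big)\ge W^{-C}\,r_n(1)$$
*simultaneously for all step-sizes $\gamma_k\in[0,W]$ and all finitely supported weights with $\sum_k|\alpha_k|\le W$.*

Note that:

(a) There is no restriction on the number of iterations, and the step-sizes and weights may depend on the data and on $w_*$.

(b) Richardson extrapolation of order $m$, applied to plain or averaged iterates, has $\sum_k|\alpha_k|\le2^{m+1}$. With bounded step-sizes, no order $m=o(\log n)$ improves the exponent.

(c) The classical rates for non-linear Landweber iteration stop at the same source exponent (Hanke et al., 1995).

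The first iterations, during which the loss is far from its quadratic approximation, leave a bias in directions of low curvature. One could hope to subtract this bias by using the early iterates. In the proof, we build a problem on which all iterates satisfy an approximate *linear* relation that $w_*$ violates. Linear combinations inherit this relation.

## 3 Extrapolating the Regularization Path

We now consider the minimizer $w_\lambda$ of $\hat L(w)+\frac\lambda2\|w\|^2$, for $\lambda>0$.

### 3.1 The first step

The first step works as well as for least squares (see proof in Appendix C).

**Proposition 2.** *Let $s'=\min\{s,2\}$, $\lambda=n^{-2\beta/(4\beta s'+1)}$ and $t\ge1$. For $n$ larger than a constant depending on $\psi,\beta,s,D,t$, and any distribution in $\mathcal P(\beta,s,D)$, with probability at least $1-1/t$,*
$$\mathcal E(2w_\lambda-w_{2\lambda})\le Ct\,r_n(s').$$

For $s>1$ and a non-quadratic loss, two regularized fits are thus polynomially better in the worst case than all the procedures covered by Prop. 1 with fixed $W$.

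### 3.2 Further steps

**An informal computation.** Consider an eigendirection of $H$ with a small eigenvalue $\mu$, in which the target is zero and the noise is $\xi$. The other directions have a bias of order $\lambda$, which the non-linearity turns into a forcing term $\chi\lambda^2$. In this direction the path is approximately
$$\frac{\mu}{\mu+\lambda}(\xi-\chi\lambda^2)=\frac{\mu}{\mu+\lambda}(\xi-\chi\mu^2)+\chi\mu(\mu-\lambda).$$
A rule that extrapolates affine functions exactly to $\lambda=0$ therefore returns
$$Q\,\xi+(1-Q)\chi\mu^2,\qquad\text{where }Q=\sum_j\alpha_j\frac{\mu}{\mu+\lambda_j}.$$
Whatever its order, the rule keeps either the noise or a bias of order $\mu^2$, as if the target had smoothness $s=2$. Our main result shows that arbitrary weights cannot avoid this (see proof in Appendix D).

**Proposition 3.** *Assume that $\psi$ is not quadratic, and let $g:\mathbb R\to\mathbb R$ be real-analytic with $g(0)=0$ and $g'(0)\ne0$. There is a constant $C$ such that, for all integers $m\ge2$ and $n_0\ge m^C$, some distribution in $\mathcal P(\beta,s,D)$ has the following property. For each $n\in[n_0,2n_0]$, with probability at least $1-n^{-1/C}$,*
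$$\mathcal E\Big(\sum_{j=1}^J\alpha_jw_{\lambda_j}\Big)\ge m^{-C}r_n(2)
\quad\text{and}\quad
\mathbb E_\varphi\Big[\Big(\sum_{j=1}^J\alpha_jg(\varphi^\top w_{\lambda_j})-g(\varphi^\top w_*)\Big)^2\Big]\ge m^{-C}r_n(2),$$
*simultaneously for all $J$, all $\lambda_1,\dots,\lambda_J>0$ and all $\alpha\in\mathbb R^J$ such that*
$$J\le m\qquad\text{or}\qquad n\Big(1+\sum_j|\alpha_j|\Big)\le e^m.\tag{1}$$

**Optimality of one step.** For $s\ge2$ and fixed $m$, Props. 2 and 3 match up to a constant. The fixed weights $(2,-1)$ are thus as good, in the worst case, as an oracle that picks the best $m$ points of the path and the best vector in their span. To gain a power of $n$, a rule needs both polynomially many fits and weights of total size $\exp(n^{c})$.

**Non-linear schemes.** When $J\le m$, the weights are unrestricted. The bound therefore covers Anderson-type extrapolation (Scieur et al., 2016) and stacking on a validation set. It covers every rule that commutes with orthogonal transformations of its inputs: the output of such a rule is fixed by the reflection through the span of the inputs, so it lies in that span. By taking limits, the bound also covers rules that use derivatives of the path.

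**Changes of scale.** With $g=\psi'-\psi'(0)$ and weights summing to one, the second inequality concerns combinations of predicted means, such as class probabilities. Extrapolating on that scale does not help either.

### 3.3 A single infinitely smooth problem

The examples above depend on the sample size. They can be merged into one (see proof in Appendix E).

**Proposition 4.** *Assume that $\psi$ is not quadratic and let $\beta>1/2$. There is a distribution that belongs, for every $s>1/2$, to $\mathcal P(\beta,s,D_s)$ for some finite $D_s$, and for which each of the following holds with probability tending to one along a sequence of sample sizes:*

- *for every fixed $W$, all combinations in Prop. 1 have excess risk at least $r_n(1)/\log n$;*
- *for every fixed $m$, all linear combinations of $m$ regularized estimators have excess risk at least $r_n(2)/\log n$.*

## 4 Conclusion

The unlimited statistical gains of high-order Richardson extrapolation are a property of the square loss. For all other generalized linear models, extrapolation on the regularization parameter gains exactly one order in the worst case. Extrapolation on the number of iterations, with moderate weights, does not get past plain regularization.

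These are limits of extrapolation rather than of estimation: in the examples behind Props. 1 and 3, the target lies in the span of a few leading eigenvectors of $H$. Several questions remain: (1) the sharp dependence on $m$ in Prop. 3, (2) whether the bound on the weights can be removed from Prop. 1, and (3) which specific kernels and input distributions allow more than one useful step.

## A Preliminary constructions

Both lower bounds use one family of problems. It has $M$ relevant features and an irrelevant categorical feature with $N$ levels.

We have $\psi''>0$ on $\mathbb R$, and $\psi$ is real-analytic. As it is not quadratic, there are $p\ge2$ and $c_p\neq0$ such that, for complex $u$ near zero,
$$\psi'(u)=\psi'(0)+\psi''(0)u+c_pu^p+O(|u|^{p+1}).$$

**Parameters.** We are given $q\in\{1,2\}$, integers $M\ge2$ and $n_0$, and $0<h\le cM^{-4\beta}$ with $c$ small. Let $N$ be the largest multiple of $M$ not exceeding $n_0^{1/(4\beta q+1)}$, and assume $N\ge2M$. Set
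$$\varepsilon=h^{s+1},\qquad \tau=(N/n_0)^{1/(2q)}.$$
For $n\in[n_0,2n_0]$, we then have
$$N\tau\le N^{2\beta}\tau\le1,\qquad \tau^{2q}/2\le N/n\le\tau^{2q},\qquad \tau^{2q}\ge r_n(q)/2.\tag{2}$$

**Distribution.** Let $e_1,\dots,e_M,e'_1,\dots,e'_N$ be the canonical basis of $\mathbb R^M\times\mathbb R^N$. The random vector $Z$ is drawn as follows:

- with probability $1/2$, $Z=\zeta_le_l$, with $l$ uniform in $\{2,\dots,M\}$;
- otherwise, $Z=t\zeta_1e_1+\sigma_t\sqrt N\,e'_i$, with $(t,i)$ uniform in $\{1,2\}\times\{1,\dots,N\}$.

Writing $v_t=\psi''(t\varepsilon)$, the coefficients are
$$\zeta_1=\frac2{\sqrt{v_1+4v_2}},\qquad \zeta_l=\sqrt{\frac{2(M-1)}{v_1}}\quad(l\ge2),\qquad \sigma_t=\frac{(-1)^t}{tv_t}\cdot\frac{2}{\sqrt{1/v_1+1/(4v_2)}}.$$
Let $x_*=(a_*,0)$ with $a_{*,l}=\varepsilon/\zeta_l$. Then $Z^\top x_*$ equals $\varepsilon$ in the first case and $t\varepsilon$ in the second. Since $\sum_tt v_t\sigma_t=0$, we get
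$$\mathbb E[\psi''(Z^\top x_*)ZZ^\top]=I,\qquad \|a_*\|\le C\varepsilon,\qquad a_{*,l}\ge c\varepsilon/\sqrt M.\tag{3}$$

Let $H$ be a diagonal matrix with its first $M$ entries in $[h,Mh]$ and the others in $[h\tau,2h\tau]$. We set $\varphi=H^{1/2}Z$ and $w_*=H^{-1/2}x_*$. By Eq. (3), $H$ is indeed $L''(w_*)$.

We use the coordinates $x=H^{1/2}w=(a,b)$ and $\delta=x-x_*=(d,b)$. Subscripts $a$ and $b$ denote the two blocks of a vector or of a diagonal matrix. Let $\bar e=N^{-1/2}(1,\dots,1)\in\mathbb R^N$. We split the last $N$ coordinates into $M$ equal groups. A superscript $(l)$ denotes restriction to group $l$, and $\Pi_l$ is the orthogonal projection on vectors supported on group $l$ with zero sum. Thus $\Pi_l\bar e=0$.

**Lemma 1.** *This distribution belongs to $\mathcal P(\beta,s,D)$, and $\mathcal E(w)\ge c\min\{\|\delta\|^2,1/N\}$.*

**Proof.** By Eq. (2), $\|\varphi\|^2\le Ch(M^2+N\tau)\le ChM^2$. Since $\mu/(\mu+\lambda)\le(\mu/\lambda)^{1/(2\beta)}$, Eq. (2) also gives
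$$\operatorname{tr}H(H+\lambda I)^{-1}\le(M^2+2)h^{1/(2\beta)}\lambda^{-1/(2\beta)}.$$
Both $w_*$ and $v=H^{-s}x_*$ have norm at most $C\varepsilon h^{-s}=Ch$. All conditions of the class thus hold when $h\le cM^{-4\beta}$.

If $\|\delta\|\le N^{-1/2}$, then $|Z^\top\delta|\le C$, so the Hessian of the risk with respect to $x$ is at least $cI$. This gives the bound on this ball, and convexity extends it along rays. ∎

Let $P(Z)$ and $\hat P(Z)$ be the probability and the empirical frequency of an atom $Z$. Define
$$\xi=\frac1n\sum_{i=1}^n\big(y_i-\psi'(Z_i^\top x_*)\big)Z_i,\qquad \eta=\tau^{q-3/4}.$$

**Lemma 2.** *With probability at least $1-CM^2/\sqrt N$, for all atoms $Z$ and all groups $l$,*
$$\Big|\frac{\hat P(Z)}{P(Z)}-1\Big|\le\eta,\qquad \|\xi\|\le2\tau^q,\qquad \|\xi_a\|\le\tau^qN^{-1/4},\qquad \|\Pi_l\xi_b\|\ge\frac{\tau^q}{3\sqrt M}.$$

**Proof.** There are at most $3N$ atoms, each of probability at least $1/(4N)$. Hence
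$$\sum_Z\mathbb E\big(\hat P(Z)/P(Z)-1\big)^2\le12N^2/n\le12\tau^{2q-1}.$$
By Markov's inequality, the first bound fails with probability at most $12\sqrt\tau\le12/\sqrt N$. The summands of $\xi$ are centered with identity covariance, so the third bound fails with probability at most $M/\sqrt N$.

The norms of these summands have fourth moment at most $CN^2$. For an orthogonal projection $\Pi$ of rank $k\ge1$, the variable $n\|\Pi\xi\|^2$ thus has mean $k$ and variance at most $2k+CN^2/n\le Ck$. It lies in $[k/2,2k]$ with probability at least $1-C/k$. We apply this to the identity, with $k=M+N\le2N$, and to each $\Pi_l$, with $k=N/M-1\ge N/(2M)$, and use Eq. (2). ∎

The rest of the lower-bound arguments is deterministic and takes place on this event. For complex $\delta=(d,b)$, we write
$$|\delta|=\sqrt M\|d\|+\sqrt N\|b\|,\qquad \vartheta=-d_1/a_{*,1}.$$

**Lemma 3.** *The gradient of the empirical risk with respect to $x$ is $\delta-\xi+R(\delta)$, where $R$ is holomorphic for $|\delta|\le c$, $R(0)=0$, and*
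$$\|R'(\delta)\|\le C(\eta+|\delta|),\qquad \|R_b(\delta)-S(\vartheta)\bar e\|\le C(\eta\|\delta\|+|\delta|\,\|b\|).\tag{4}$$
*Here $S$ is holomorphic and, for $|\vartheta|\le2$,*
$$S(\vartheta)=\chi\big[V(\vartheta)+O(\varepsilon|\vartheta|^2)\big],\qquad V(\vartheta)=(1-\vartheta)^p-1+p\vartheta,\qquad c\varepsilon^p\le|\chi|\le C\varepsilon^p.\tag{5}$$

**Proof.** We have $R(\delta)=\sum_Z\hat P(Z)[\psi'(Z^\top x)-\psi'(Z^\top x_*)]Z-\delta$, and $|Z^\top\delta|\le C|\delta|$. By Eq. (3),
$$R'(\delta)=\sum_Z\big[\hat P(Z)\psi''(Z^\top x)-P(Z)\psi''(Z^\top x_*)\big]ZZ^\top.$$
The bracket has modulus at most $C(\eta+|\delta|)P(Z)\psi''(Z^\top x_*)$. The Cauchy–Schwarz inequality and Eq. (3) give the first bound.

Replacing $(d,b)$ by $(d,0)$ therefore changes $R$ by at most $C(\eta+|\delta|)\|b\|$. Replacing $\hat P$ by $P$ then changes it by at most $C\eta\|d\|$, by the same argument. The second block of the result is $S(\vartheta)\bar e$, with
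$$S(\vartheta)=\frac14\sum_{t=1}^2\sigma_t\big[\psi'(t\varepsilon(1-\vartheta))-\psi'(t\varepsilon)+t\varepsilon\vartheta\,\psi''(t\varepsilon)\big].$$
The last term in the bracket could be added because $\sum_ttv_t\sigma_t=0$. By Taylor's formula, the bracket equals $c_p(t\varepsilon)^pV(\vartheta)+O(\varepsilon^{p+1}|\vartheta|^2)$. This gives Eq. (5) with $\chi=\frac14c_p\varepsilon^p\sum_t\sigma_tt^p$. Indeed, the last sum is a positive multiple of $2^{p-1}/v_2-1/v_1$, and stays away from zero for small $\varepsilon$. ∎

## B Proof of Prop. 1 (gradient descent)

We take $q=1$, $M=p$ and $H=h\operatorname{diag}(1,2,\dots,p,\tau,\dots,\tau)$. We set $\theta=c_*/W$ and $h=\theta/W$. The small constant $c_*$ is fixed at the end, and the constants $c,C$ in the estimates do not depend on it.

For $n_0$ larger than a suitable power of $W$, the event of Lemma 2 has the required probability, and
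$$\eta=\tau^{1/4}\le\varepsilon^{p+1}\le C|\chi|\theta.\tag{6}$$

Let $\Delta_k=h\gamma_k\in[0,\theta]$, $t_k=\sum_{i\le k}\Delta_i$, $\pi_k=\prod_{i\le k}(1-\tau\Delta_i)$ and $K=\operatorname{diag}(1,\dots,p)$. Gradient descent starts from $d_0=-a_*$, $b_0=0$, and reads
$$d_k=(I-\Delta_kK)d_{k-1}+\Delta_kK\big(\xi_a-R_a(\delta_{k-1})\big),\tag{7}$$
$$b_k=(1-\pi_k)\xi_b-\tau\sum_{i\le k}\Delta_i\frac{\pi_k}{\pi_i}R_b(\delta_{i-1}).\tag{8}$$
We will use $\tau\sum_{i\le k}\Delta_i\pi_k/\pi_i=1-\pi_k\le1$ and $\sum_i\Delta_ie^{-t_{i-1}/2}\le3$.

**A priori bounds.** We show by induction that
$$\|d_k\|\le\|a_*\|e^{-t_k/2}+6p\tau,\qquad \|b_k\|\le3\tau.\tag{9}$$
If this holds for all $i<k$, then $|\delta_i|\le C\varepsilon$, because $\sqrt N\tau\le\sqrt\tau$. Eq. (4) then gives $\|R(\delta_i)\|\le C\varepsilon\|\delta_i\|$. For small $\varepsilon$, Eq. (7) implies
$$\|d_k\|\le(1-\Delta_k/2)\|d_{k-1}\|+3p\tau\Delta_k,$$
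and Eq. (8) implies $\|b_k\|\le2\tau+C\varepsilon\tau$. This proves Eq. (9).

**The first block.** In Eq. (7) we now have $\xi_a-R_a=O(\varepsilon^2)$. Moreover, $\prod_{i\le k}(1-j\Delta_i)$ lies between $e^{-jt_k(1+j\theta)}$ and $e^{-jt_k}$. Since $\varepsilon\le\theta$, we get, uniformly in $k$,
$$a_{k,j}/a_{*,j}=1-e^{-jt_k}+O(\theta),\qquad j=1,\dots,p.\tag{10}$$

**The second block.** By Eqs. (9) and (10), $\vartheta_k=e^{-t_k}+O(\theta)$ and $|\vartheta_k|\le C(e^{-t_k/2}+\tau/\varepsilon)$. Recall that $V(0)=V'(0)=0$.

If $e^{-t_k/2}\ge\tau/\varepsilon$, Eq. (5) gives $S(\vartheta_k)-\chi V(e^{-t_k})=O(|\chi|\theta e^{-t_k/2})$. Otherwise, both terms of this difference are $O(\tau^2)$. The error term in Eq. (4) is $O(\tau^{1/4}(e^{-t_k/2}+\tau))$. With Eq. (6), we obtain
$$R_b(\delta_k)=\chi V(e^{-t_k})\bar e+O\big(|\chi|\theta(e^{-t_k/2}+\tau)\big).$$

We insert this in Eq. (8), where the error contributes $O(|\chi|\theta\tau)$. Let $\omega_j=(-1)^j\binom pj/j$. Using $0\le\pi_k/\pi_i-\pi_k\le\tau t_i$ and comparing a Riemann sum to its integral,
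$$\sum_{i\le k}\Delta_i\frac{\pi_k}{\pi_i}V(e^{-t_{i-1}})=\pi_k\int_0^{t_k}V(e^{-t})\,dt+O(\theta)=\pi_k\sum_{j=2}^p\omega_j(1-e^{-jt_k})+O(\theta).$$
The number $\omega=\sum_{j=2}^p\omega_j=\int_0^\infty V(e^{-t})dt$ is positive, since $V>0$ on $(0,1]$. Using $(1-\pi_k)e^{-jt_k}\le\tau$ and Eq. (10), we arrive at the relation
$$b_k=(1-\pi_k)(\xi_b+\tau\chi\omega\bar e)-\tau\chi\Big(\sum_{j=2}^p\omega_j\frac{a_{k,j}}{a_{*,j}}\Big)\bar e+O(|\chi|\theta\tau).\tag{11}$$

**Combining the iterates.** Let $(a,b)=\sum_k\alpha_kx_k$, let $E$ be its distance to $x_*$, and let $Q=\sum_k\alpha_k(1-\pi_k)$. We have $\|b\|\le E$ and $a_j/a_{*,j}=1+O(E/\varepsilon)$. Summing Eq. (11) with the weights $\alpha_k$ gives
$$Q\xi_b-(1-Q)\tau\chi\omega\bar e=O(E+c_*|\chi|\tau).$$
Applying $\Pi_1$ and Lemma 2 yields $|Q|\tau\le C(E+c_*|\chi|\tau)$. Substituting back yields $|\chi|\tau\le C(E+c_*|\chi|\tau)$.

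For $c_*$ small enough, we get $E\ge c\varepsilon^p\tau$. Since $\varepsilon=(c_*/W^2)^{s+1}$, Lemma 1 and Eq. (2) conclude the proof. ∎

## C Proof of Prop. 2 (one Richardson step)

We compare $w_\lambda$ to the solution of the linearized population problem. The localization argument follows Bach (2010) and Marteau-Ferey et al. (2019).

Since $\|H\|\le C$, we may assume $s\le2$. The choice of $\lambda$ gives $\lambda^{2s}=\lambda^{-1/(2\beta)}/n=r_n(s)$. Write $H_\lambda=H+\lambda I$ and $\|w\|_A^2=w^\top Aw$. Let $\Sigma=\mathbb E[\varphi\varphi^\top]$, with empirical version $\hat\Sigma$. We have $cH\preceq\Sigma\preceq CH$.

Define $f_\lambda=\lambda H_\lambda^{-1}w_*$ and $\bar w=w_*-f_\lambda$, so that $\|\bar w\|\le D$. The source condition gives
$$\|f_\lambda\|\le C\lambda^{\min\{s-1/2,1\}},\qquad \|f_\lambda\|_H\le C\lambda^{\min\{s,1\}}.$$
As $1/2<s\le2$, this implies $\|f_\lambda\|\,\|f_\lambda\|_H\le C\lambda^s$.

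**The gradient at $\bar w$.** Let $F=\hat L'(\bar w)+\lambda\bar w$. Since $\lambda\bar w=Hf_\lambda$,
$$\mathbb EF=\mathbb E\big[\big(\psi'(\varphi^\top\bar w)-\psi'(\varphi^\top w_*)+\psi''(\varphi^\top w_*)\varphi^\top f_\lambda\big)\varphi\big].$$
The scalar factor has modulus at most $C\|f_\lambda\|\,|\varphi^\top f_\lambda|$. By the Cauchy–Schwarz inequality, $\|\mathbb EF\|_{H_\lambda^{-1}}\le C\|f_\lambda\|\,\|f_\lambda\|_H\le C\lambda^s$. The variance of $F$ in the same norm is at most $\frac Cn\operatorname{tr}HH_\lambda^{-1}\le C\lambda^{2s}$.

In Hilbert–Schmidt norm, we also have
$$\mathbb E\big\|H_\lambda^{-1/2}(\hat\Sigma-\Sigma)H_\lambda^{-1/2}\big\|_{\rm HS}^2\le\frac1n\mathbb E\|\varphi\|_{H_\lambda^{-1}}^4\le C\lambda^{2s-1}\to0.$$
For large $n$, Markov's inequality shows that, with probability at least $1-1/(2t)$,
$$\|F\|_{H_\lambda^{-1}}\le C_1\sqrt t\,\lambda^s\qquad\text{and}\qquad\hat\Sigma+\lambda I\succeq cH_\lambda.$$

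**Localization.** On this event, the regularized objective has Hessian at least $c_1H_\lambda$ on the unit ball around $\bar w$. For large $n$, this ball contains the ellipsoid
$$\|w-\bar w\|_{H_\lambda}\le2C_1\sqrt t\,\lambda^s/c_1,$$
because $s>1/2$. On the boundary of the ellipsoid, the derivative of the objective in the direction $w-\bar w$ is positive. By convexity, $w_\lambda$ lies inside.

**Extrapolation.** The same argument applies to $2\lambda$. Moreover,
$$\|2f_\lambda-f_{2\lambda}\|_H=2\lambda^2\|H_\lambda^{-1}H_{2\lambda}^{-1}w_*\|_H\le C\lambda^s.$$
Hence $\|2w_\lambda-w_{2\lambda}-w_*\|_H\le C\sqrt t\,\lambda^s$ with probability at least $1-1/t$. The estimator then has norm at most $3(D+1)$, and $\mathcal E(w)\le C\|w-w_*\|_H^2$ on that ball. ∎

## D Proof of Prop. 3 (arbitrary extrapolation)

As the weights may be arbitrarily large, no approximation of the path for real $\lambda$ is accurate enough. We instead write the combination as a contour integral that involves the weights only through the function
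$$\rho(z)=1-\sum_j\alpha_j\frac{z}{z+\lambda_j}.$$

### D.1 A sampling inequality

The next lemma combines two classical arguments: a Bernstein–Walsh bound for rational functions (see Borwein and Erdélyi, 1995), and sampling on a grid of size $m^2$ (Ehlich and Zeller, 1964).

**Lemma 4.** *There is a universal integer $C_0$ with the following property. Let $M=C_0m^2$ and $\nu_l=1+\frac{l-1}{M-1}$ for $l=1,\dots,M$. Under condition (1), for every complex $z$ within distance $1/M$ of $[1,2]$,*
$$|\rho(z)|\le C\big(\max_l|\rho(\nu_l)|+1/n\big).$$

**Proof.** Let $K=\max_{[1,2]}|\rho|+1/n$. The map $z(t)=\frac32+\frac14(t+1/t)$ sends the unit circle onto $[1,2]$, and its exterior conformally onto the complement. We claim that $F(t)=\rho(z(t))$ satisfies $|F(t)|\le CK$ for $1\le|t|\le1+1/m$.

If $J\le m$, then $F$ is bounded at infinity and has at most $m$ poles in $|t|>1$. They are simple and located at real points $t_j<-5$. The maximum principle, applied to $F(t)\prod_j\frac{t-t_j}{1-t_jt}$, gives for $1\le|t|\le1+1/m$
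$$|F(t)|^2\le K^2\prod_j\Big(1+\frac{(|t|^2-1)(t_j^2-1)}{|t-t_j|^2}\Big)\le K^2(1+9/m)^m.$$

In the other case of condition (1), we use $\operatorname{Re}z(t)>0$ for $1\le|t|\le2$. On this annulus, $F$ is holomorphic and $|F|\le1+\sum_j|\alpha_j|\le e^mK$. Hadamard's three-circle theorem gives $|F(t)|\le K\exp(m\log|t|/\log2)$, which proves the claim.

The image of $\{1\le|t|\le1+1/m\}$ is a filled ellipse containing all points within distance $1/(8m^2)$ of $[1,2]$. Cauchy's estimate gives $|\rho'|\le Cm^2K$ on $[1,2]$, and thus
$$K\le\max_l|\rho(\nu_l)|+1/n+Cm^2K/(M-1).$$
For $C_0\ge8$ large enough, the last term is at most $K/2$. ∎

### D.2 Continuation of the path

In Appendix A, we take $q=2$, $M=C_0m^2$, $h=c_*M^{-4-4\beta}$ and $H=h\Lambda$. Here $\Lambda_a=\operatorname{diag}(\nu_1,\dots,\nu_M)$, and $\Lambda_b$ equals $\tau\nu_lI$ on group $l$. Thus $\varepsilon\le c_*M^{-4}$ and $\eta=\tau^{5/4}$.

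The constant $c_*$ is small, and the constants in $O(\cdot)$ do not depend on it. We write $\tilde O(t)$ for a quantity of norm at most $m^{C}t$, where $C$ may depend on $c_*$. In particular, $1/\varepsilon=\tilde O(1)$. By enlarging the exponent in the condition $n_0\ge m^C$, we can make $\tau\le1/N$ smaller than any fixed power of $1/m$. This also gives the event of Lemma 2 the required probability.

Let $G=G(z)=\Lambda(\Lambda-zI)^{-1}$. The optimality condition for $w_{h\lambda}$ is the following equation at $z=-\lambda$:
$$\delta=(G-I)x_*+G\big(\xi-R(\delta)\big).\tag{12}$$
As the $\lambda_j$ are arbitrary, we absorb the factor $h$ into them.

Let $U$ be the set of points within distance $1/(2M)$ of $[1,2]$, let $\Omega=\mathbb C\setminus(U\cup\tau U)$, and let $\kappa=\min\{1,\max\{|z|,\tau\}\}$. On $\Omega$,
$$\|G\|\le4M,\qquad\|G_a-I\|\le8M\kappa,\qquad\|G_b\|\le16M\tau/\kappa.\tag{13}$$
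For the second bound, write $G_a-I=z(\Lambda_a-zI)^{-1}$ and treat $|z|\le4$ and $|z|>4$ separately. For the third, treat $|z|\le4\tau$ and $|z|>4\tau$ separately.

Let $\varrho=16M\|a_*\|$, and consider the convex set
$$\mathcal B_z=\{(d,b)\in\mathbb C^{M+N}:\|d\|\le\varrho\kappa,\ \|b\|\le\varrho\tau\}.$$
On this set, $|\delta|\le CM^{3/2}\varepsilon$, so Eq. (4) gives $\|R'\|\le\theta$ with $\theta=CM^{3/2}\varepsilon$. We have $48M\theta\le1$ for small $c_*$, and $\|\xi\|\le2\tau^2\le\theta\varrho\kappa$ for small $\tau$. Hence
$$\|\xi-R(\delta)\|\le3\theta\varrho\kappa\quad\text{on }\mathcal B_z.\tag{14}$$

By Eqs. (13) and (14), the right-hand side of Eq. (12) maps $\mathcal B_z$ into itself, with Lipschitz constant $4M\theta\le1/12$. Its iterates from $\delta=0$ are holomorphic in $z$ and converge uniformly on $\Omega$. This defines a holomorphic solution $\delta(z)\in\mathcal B_z$.

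The function $x(z)=x_*+\delta(z)=G(x_*+\xi-R(\delta(z)))$ vanishes at infinity. For $\lambda>0$, the vector $x(-\lambda)$ is real, so by strict convexity it is the regularized estimator.

**Including the function $g$.** With the expectation taken over $Z$, define
$$\Psi(x)=\mathbb E\Big[\frac{\psi''(Z^\top x_*)}{g'(Z^\top x_*)}\,g(Z^\top x)\,Z\Big],\qquad X(z)=\Psi(x(z)),\qquad X_*=\Psi(x_*).$$
As in Lemma 3, $\Psi(x_*+\delta)=X_*+\delta+T(\delta)$, where $T$ is holomorphic for $|\delta|\le c$, $T(0)=0$ and $\|T'(\delta)\|\le C|\delta|$. The function $X$ is holomorphic on $\Omega$, and it vanishes at infinity because $g(0)=0$.

We will prove that
$$E:=\Big\|\sum_j\alpha_jX(-\lambda_j)-X_*\Big\|\ge m^{-C}\tau^2.\tag{15}$$
By the Cauchy–Schwarz inequality and Eq. (3), $E^2$ is at most $C$ times the mean squared error in Prop. 3. Eqs. (15) and (2) thus give the second inequality of the proposition. When $g$ is the identity, $X=x$, and Lemma 1 gives the first inequality. We take $c_*$ small enough for both choices of $g$.

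### D.3 The path near the two parts of the spectrum

Let $\Gamma$ be the positively oriented curve of points at distance $1/M$ from $[1,2]$. Let $\delta^\circ(z)=((G_a-I)a_*,0)$ be the bias of the linearized problem.

**On $\Gamma$.** Eqs. (12)–(14), the bound $\|b\|\le\varrho\tau$ and the bound on $T'$ give
$$X(z)=X_*+\delta^\circ(z)+O(M^{7/2}\varepsilon^2).\tag{16}$$

**On $\Omega\cap\{|z|\le3\tau\}$.** This region contains $0$ and $\tau\Gamma$. Here $\delta=\tilde O(\tau)$, so Eq. (4) gives $R(d,0)=\tilde O(\tau^2)$, and then $\|R(\delta)\|\le\tilde O(\tau^2)+\theta\|b\|$. Eq. (12) implies $\|b\|\le\tilde O(\tau^2)+\|b\|/12$. Thus $b$, $R(\delta)$ and $\delta-\delta^\circ$ are all $\tilde O(\tau^2)$.

Since $\sqrt N\le\tau^{-1/2}$, both $R'$ and $T'$ are $\tilde O(\tau)$ on the segment from $\delta^\circ$ to $\delta$. Therefore
$$R(\delta)=R(\delta^\circ)+\tilde O(\tau^3),\qquad T(\delta)=T(\delta^\circ)+\tilde O(\tau^3).$$
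At $\delta^\circ$ we have $\vartheta=-z/(1-z)$, because $\nu_1=1$. By Lemma 3,
$$R_b(\delta^\circ)=\chi'z^2\bar e+\tilde O(\tau^{9/4}),\qquad\text{where }\chi'=\tfrac12S''(0)\text{ satisfies }|\chi'|\ge c\varepsilon^p.$$
We substitute these estimates in Eq. (12), and use $\|\xi_a\|\le\tau^2N^{-1/4}$ and $\tau\le1/N$. This gives
$$X(z)=X_*+Y(z)+\big(0,\ G_b(\xi_b-\chi'z^2\bar e)\big)+\tilde O(\tau^2N^{-1/4}),\tag{17}$$
where $Y=\delta^\circ-(G_aR_a(\delta^\circ),0)+T(\delta^\circ)$. The function $Y$ is holomorphic on the whole disc $|z|<4\tau$, and $Y(0)=0$.

### D.4 The contour integral

The function $X$ is holomorphic on and outside $\Gamma\cup\tau\Gamma$, and vanishes at infinity. For $\lambda\ge0$, Cauchy's formula gives
$$X(-\lambda)=-\frac1{2\pi\mathrm i}\oint_{\Gamma\cup\tau\Gamma}\frac{X(z)}{z+\lambda}\,dz,$$
and hence
$$\sum_j\alpha_jX(-\lambda_j)=X(0)+\frac1{2\pi\mathrm i}\oint_{\Gamma\cup\tau\Gamma}\rho(z)X(z)\frac{dz}z.\tag{18}$$

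Set
$$A=\max_l|\rho(\nu_l)|+1/n,\qquad\rho_l=\rho(\tau\nu_l),\qquad B=1+\max_l|\rho_l|.$$
We apply Lemma 4 to $\rho$ and to $\rho(\tau\,\cdot)$, which has the same form and the same weights. This gives $|\rho|\le CA$ on $\Gamma$ and $|\rho|\le CB$ on $\tau\Gamma$. On both curves, $\oint|dz|/|z|\le C$.

We insert Eqs. (16) and (17) in Eq. (18). Since $\rho(z)/z$ is holomorphic for $\operatorname{Re}z>0$, the constants and $Y$ integrate to zero, and only the poles of $G$ leave residues. We obtain
$$\sum_j\alpha_jX(-\lambda_j)-X_*=(\tilde a,\tilde b)+O(AM^{7/2}\varepsilon^2)+\tilde O(B\tau^2N^{-1/4}),\tag{19}$$
where
$$\tilde a_l=-\rho(\nu_l)a_{*,l},\qquad \tilde b^{(l)}=(1-\rho_l)\xi_b^{(l)}+\rho_l\chi'\tau^2\nu_l^2\,\bar e^{(l)}.$$
Let $E'=E+B\tau^2N^{-1/4}$.

**Bound on $A$.** We have $a_{*,l}\ge c\varepsilon/\sqrt M$ and $1/n\le\tau^4/N$. The first block of Eq. (19) thus gives $A\le CM^4\varepsilon A+\tilde O(E')$. Since $M^4\varepsilon\le c_*$, we get $A=\tilde O(E')$ for small $c_*$.

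**Bound on $B$.** The second block of Eq. (19) now gives $\tilde b^{(l)}=\tilde O(E')$ for every $l$. Applying $\Pi_l$ and Lemma 2 yields
$$|1-\rho_l|\tau^2=\tilde O(E').$$
We substitute this back, using $\|\xi\|\le2\tau^2$, $\|\bar e^{(l)}\|=M^{-1/2}$ and $1/|\chi'|=\tilde O(1)$. This yields
$$|\rho_l|\tau^2=\tilde O(E').$$
As $1+|\rho_l|\le|1-\rho_l|+2|\rho_l|$, we conclude that
$$B\tau^2\le m^C\big(E+B\tau^2N^{-1/4}\big).$$
For $n_0$ larger than a suitable power of $m$, we have $m^CN^{-1/4}\le1/2$. Since $B\ge1$, Eq. (15) follows. ∎

## E Proof of Prop. 4 (a single distribution)

For $j\ge2$, let $P_j$ be the distribution constructed for Prop. 1 if $j$ is odd, and for Prop. 3 (with $g$ the identity) if $j$ is even. We use $W=m=s=j$, $D=2^{-j^2}$, and a value $n_{0,j}$ of $n_0$ chosen below. Each $P_j$ is finite-dimensional, with an invertible Hessian $H_j$ and a target $w_{*,j}$.

We place these distributions on mutually orthogonal subspaces. An observation is drawn from $P_j$ with probability $2^{-j}$, and has $\varphi=0$ with the remaining probability. Then $w_*=\bigoplus_jw_{*,j}$ and $H=\bigoplus_j2^{-j}H_j$.

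**Regularity.** The norm and capacity conditions hold because $\sum_j2^{-j^2}\le1$. Let $K=\max\{1,\max_{[-1,1]}\psi''\}$, so that $\|H_j\|\le K$. For a fixed $s$ and all $j\ge s$,
$$\|(2^{-j}H_j)^{1/2-s}w_{*,j}\|\le2^{js}K^j2^{-j^2}.$$
This is summable, and the finitely many other terms are finite. All source conditions therefore hold.

**Lower bounds.** Take $n_j=3\cdot2^{j-1}n_{0,j}$ observations. If $n_{0,j}$ is large enough, the number $n'$ of observations from $P_j$ lies in $[n_{0,j},2n_{0,j}]$ with probability at least $1-1/j$. Given $n'$, they form an independent sample from $P_j$.

The empirical risk and the penalty separate over the subspaces. The $j$-th component of $w_\lambda$ is thus the regularized estimator of this subsample, with parameter $\lambda n_j/n'$. The $j$-th component of gradient descent is gradient descent on this subsample, with step-sizes $\gamma_kn'/n_j\le\gamma_k$. The total excess risk is at least $2^{-j}$ times the excess risk of the $j$-th component under $P_j$.

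Let $q=1$ for odd $j$ and $q=2$ for even $j$. Props. 1 and 3 give the lower bound $2^{-j}j^{-C_j}r_{n_j}(q)$, with conditional probability at least $1-n_{0,j}^{-1/C_j}$, where $C_j$ does not depend on $n_{0,j}$. It remains to choose $n_{0,j}$ so large that $n_{0,j}^{-1/C_j}\le1/j$ and $\log n_j\ge2^jj^{C_j}$. ∎
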